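# On the Sharp Stability of Proper Quasiconvexity and of Systems of Quasivariational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorems of Lin and Tan for systems of quasivariational inclusions rest on upper or lower $C$-quasiconvexity, which for singlevalued mappings is proper quasiconvexity. We determine how far a continuous mapping on a compact convex subset of $R^n$ that has this property up to an error $\varepsilon$ can be from one that has it exactly. Let $n,m\ge2$. For mappings into $[0,1]^m$ with the componentwise order, the worst distance is of order $\min\{1,\varepsilon\log n+\sqrt{m\varepsilon}\}$, with absolute constants. For mappings whose values are compact subsets of the unit ball of $R^m$, ordered by a pointed closed convex cone with nonempty interior, it is of order $\min\{1,\varepsilon\log n+\varepsilon^{1/(m+1)}\}$, with constants depending on the ordered space. The corrected mapping can be chosen continuous, also in compact parameters, but in general not Lipschitz. In contrast, systems with continuous compact-valued data on $n$-dimensional compact convex sets remain solvable up to the error $\lceil\log_2(n+1)\rceil\varepsilon$ for every closed convex cone, and this constant is best possible.

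*2020 Mathematics Subject Classification:* 26B25, 39B82, 49J53, 90C29.

*Keywords:* Quasivariational inclusions, upper and lower $C$-quasiconvex multivalued mappings, proper quasiconvexity, Hyers–Ulam stability, ideal solutions.

## 1. Introduction

Let $C$ be a closed convex cone in a Hausdorff locally convex space $Y$. Two nonempty compact sets $A,A'\subset Y$ can be compared in two ways. We write $A\le A'$ for

$$A'\subset A+C\quad\text{(upper case)},\qquad\text{or for}\qquad A\subset A'-C\quad\text{(lower case)}.$$

Let $D,K$ be convex sets, let $Y_1,Y_2$ be spaces with cones $C_1,C_2$, and fix $e_i\in C_i$. Consider multivalued mappings

$$S:D\times K\to2^D,\quad T:D\times K\to2^K,$$
$$F_1:K\times D\times D\to2^{Y_1},\quad F_2:D\times K\times K\to2^{Y_2}.$$

For $t_1,t_2\ge0$ they define the following problem.

**System $(t_1,t_2)$.** Find $(\bar x,\bar y)\in D\times K$ with $\bar x\in S(\bar x,\bar y)$, $\bar y\in T(\bar x,\bar y)$ and

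$$F_1(\bar y,\bar x,\bar x)\le F_1(\bar y,\bar x,x)+t_1e_1\quad\text{for all }x\in S(\bar x,\bar y),$$
$$F_2(\bar x,\bar y,\bar y)\le F_2(\bar x,\bar y,y)+t_2e_2\quad\text{for all }y\in T(\bar x,\bar y).$$

For $t_1=t_2=0$, the four choices of upper and lower cases give Systems (A)–(D) of Lin and Tan [1]. Their existence theorems, which weaken assumptions of Tan [2], require each $F_i$ to satisfy in its last variable

$$F(z)\le F(x)\quad\text{or}\quad F(z)\le F(y),\qquad\text{whenever }z\in[x,y].\tag{1}$$

This is upper, respectively lower, $C$-quasiconvexity. For singlevalued mappings it is the proper quasiconvexity of Ferro [3].

Condition (1) is fragile, since one endpoint has to serve for all criteria. On $[-1,1]$ the mapping $(x^2,x^2)$ satisfies it. For $0<s<1$ the mapping $(x^2,(x-s)^2)$ violates it and has no ideal minimizer. Suppose therefore that (1) holds only after $\varepsilon e$ is added to the right-hand sides, where $e\in C$ is fixed. This weaker condition also admits smooth, independent criteria. For example, $-\varepsilon(\log_2u_1,\dots,\log_2u_m)$ satisfies it for all positive concave functions $u_i$, with $C=R^m_+$ and $e=(1,\dots,1)$. Two problems arise.

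**(P1)** How far is such a mapping from one that satisfies (1) exactly?

**(P2)** For which $t_1,t_2$ is System $(t_1,t_2)$ still solvable?

For convex functions, the analogue of (P1) was solved by Hyers and Ulam [4], and the best constants were found by Dilworth, Howard and Roberts [5]. For scalar quasiconvex functions, Nikodem [6] obtained a bound of order $\varepsilon\log n$ in dimension $n$. In these results the error is linear in $\varepsilon$, and an envelope supplies the correction.

Envelopes of the separate coordinates do not solve the vector problem. Condition (1) makes the *union* of sublevel sets of different coordinates convex, a property studied by Flores-Bazán, García and Hadjisavvas [7]. Stability results for ideal equilibria, such as those of Yang and Pu [8] and of Deepan, Kumam and Chaipunya [9], concern the solution set within classes of problems that have exact solutions. We know of no earlier answer to (P1) for two or more criteria.

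In this paper we solve (P1), up to constant factors, in the two settings below, and (P2) with the best constant. Put

$$k_n=\lceil\log_2(n+1)\rceil .$$

All mappings in the following summary are continuous and are defined on compact convex sets of dimension at most $n$.

- For mappings into $[0,1]^m$ with $C=R^m_+$ and $n,m\ge2$, the worst distance in (P1) equals $\min\{\frac12,\frac12k_n\varepsilon+\sqrt{m\varepsilon}\}$ up to a factor $26$ (Theorems 3.5 and 3.7). Thus the linear estimate of the scalar theory fails for two criteria in the plane.
- For compact-valued mappings into the unit ball of $R^m$, with $n,m\ge2$ and any pointed closed convex cone with nonempty interior, the worst distance is of order $\min\{1,k_n\varepsilon+\varepsilon^{1/(m+1)}\}$ (Theorems 3.6 and 3.7).
- For compact-valued data, convex-valued constraints and arbitrary closed convex cones, System $(k_n\varepsilon,k_n\varepsilon)$ is solvable, and $k_n$ cannot be lowered (Theorem 3.8).

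The last result follows quickly from classical tools. The main work is the construction of a continuous exact correction in the first two, together with the matching lower bounds. We first separate sublevel sets along a sheared grid. We then replace the resulting steps by transitions spread over many scales, which makes the error in (1) arbitrarily small, and iterate. Corollary 3.10 shows that no construction with Lipschitz output can succeed.

## 2. Preliminaries and Definitions

Below, $X$ is a real Hausdorff locally convex space, $D\subset X$ is nonempty and convex, and $\Lambda$ is a nonempty compact Hausdorff space of parameters. The mappings $F,G,F_i,G_i$ have nonempty compact values. Such a mapping $F$ is *continuous* if, for each $x_0$ and each neighborhood $V$ of the origin, $F(x)\subset F(x_0)+V$ and $F(x_0)\subset F(x)+V$ for all $x$ near $x_0$.

Every statement involving $\le$ is made for both the upper and the lower case. Both relations are reflexive, transitive and invariant under translations.

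**Definition 2.1.** *Let $e\in C$ and $\varepsilon\ge0$. A mapping $F:D\to2^Y$ is $\varepsilon$-properly quasiconvex if, for all $x,y\in D$ and $z\in[x,y]$,*

$$F(z)\le F(x)+\varepsilon e\quad\text{or}\quad F(z)\le F(y)+\varepsilon e .$$

*For $\varepsilon=0$ it is called properly quasiconvex. For a mapping on $\Lambda\times D$, these terms refer to each $F(\lambda,\cdot)$.*

A *vector function* is a singlevalued mapping $F=(f_1,\dots,f_m)$ into $R^m$, with $C=R^m_+$ and $e=\mathbf 1=(1,\dots,1)$. For vector functions we put

$$\|F\|=\max_i\sup|f_i|,\qquad \operatorname{osc}F=\sum_i(\sup f_i-\inf f_i).$$

The componentwise maximum of two vectors is denoted by $u\vee w$.

**Definition 2.2.** *A pair $(C,e)$ in $R^m$ is regular if $C$ is a pointed closed convex cone and $e\in\operatorname{int}C$. In this case $R^m$ carries the norm $\|\cdot\|_e$ with unit ball $B=(C-e)\cap(e-C)$, and*

$$d(A,A')=\min\{t\ge0: A\le A'+te,\ A'\le A+te\}.$$

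Thus $d$ is the Hausdorff distance between $A+C$ and $A'+C$ in the upper case, and between $A-C$ and $A'-C$ in the lower case.

For a regular pair we use the standard scalarizations (see [10])

$$\xi_v(A)=\min\{t:v+te\in A+C\},\quad\text{respectively}\quad\xi_v(A)=\max\{t:v+te\in A-C\}.$$

They satisfy

$$A\le A'+te\ \Longrightarrow\ \xi_v(A)\le\xi_v(A')+t,\qquad|\xi_v(A)-\xi_v(A')|\le d(A,A').\tag{2}$$

The next fact is the halving argument of the scalar theory.

**Proposition 2.3.** *Let $F$ be $\varepsilon$-properly quasiconvex on $D$, and let $z$ be a convex combination of at most $2^k$ points $x_j\in D$. Then $F(z)\le F(x_j)+k\varepsilon e$ for some $j$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, the point $z$ lies between two points, each a convex combination of at most $2^{k-1}$ of the $x_j$. Apply Definition 2.1 and induction. ∎

The following proposition keeps the dimension out of the square root in our estimates.

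**Proposition 2.4.** *Let $E,A,A'\subset X$, and suppose that $[x,y]\subset A\cup A'$ for all $x,y\in E$. Then*

$$\overline{\operatorname{co}}\,E\subset\overline{\operatorname{co}}\,A\cup\overline{\operatorname{co}}\,A'.$$

*Proof.* Let $z\in\operatorname{co}E\setminus\overline{\operatorname{co}}\,A$. Choose a polytope $P$ with vertices in $E$ that contains $z$, and an affine function $\ell$ with $\ell(z)=0$ and $\ell>0$ on $A$. Each vertex of $P\cap\{\ell=0\}$ lies in a face of $P$ of dimension at most one, hence in $A\cup A'$. It is not in $A$, so it is in $A'$. Therefore $z\in\operatorname{co}A'$. Taking closures finishes the proof. ∎

For (P2) we need the following theorem of Shafer and Sonnenschein.

**Theorem 2.5.** [11] *Let $D_1,D_2$ be nonempty compact convex sets of finite dimension, and let $W=D_1\times D_2$. Let $S_i:W\to2^{D_i}$ be continuous with nonempty closed convex values. Let $P_i:W\to2^{D_i}$ have open graph and satisfy $w_i\notin\operatorname{co}P_i(w)$ for all $w\in W$. Then there is $w\in W$ with $w_i\in S_i(w)$ and $S_i(w)\cap P_i(w)=\emptyset$, $i=1,2$.*

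## 3. Main Results

For a vector function $F$ on $\Lambda\times D$ and $c\in R^m$, put

$$E(\lambda,c)=\{x\in D: f_i(\lambda,x)\le c_i\text{ for some }i\}.$$

Our first proposition reduces the error $\varepsilon$ to an arbitrarily small $\varepsilon'$, at a cost that does not depend on $\varepsilon'$.

**Proposition 3.1.** *Let $D$ be compact, $\varepsilon,\Omega,\theta>0$ and $\kappa\ge0$. Let $F:\Lambda\times D\to R^m$ be a continuous $\varepsilon$-properly quasiconvex vector function with $\operatorname{osc}F\le\Omega$, and assume that*

$$\overline{\operatorname{co}}\,E(\lambda,c)\subset E(\lambda,c+\kappa\mathbf 1)\quad\text{for all }\lambda,c.\tag{3}$$

*Then there is a continuous linear mapping $\pi$ of $X$ into a Euclidean space with the following property. For each $\varepsilon'>0$ there is a continuous $\varepsilon'$-properly quasiconvex $F':\Lambda\times\pi(D)\to R^m$ such that $\operatorname{osc}F'\le\Omega$ and*

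$$|f_i'(\lambda,\pi x)-f_i(\lambda,x)|\le\tfrac12\kappa+\sqrt{\varepsilon\Omega}+\theta\quad\text{for all }i,\lambda,x.$$

*Proof.* We may assume that $\min f_i=0$ for every $i$.

*Step 1. A sheared grid.* Put

$$\eta=\sqrt{\varepsilon\Omega},\qquad p_i=\lfloor\max f_i/\eta\rfloor,\qquad\Gamma=\prod_{i=1}^m\{0,1,\dots,p_i\}.$$

For $v\in\Gamma$ write $|v|=\sum_iv_i$. Then $\varepsilon|v|\le\varepsilon\Omega/\eta=\eta$. Define

$$c_v=\eta v-(\varepsilon|v|+\kappa+\theta)\mathbf 1,\qquad K_v(\lambda)=\overline{\operatorname{co}}\,E(\lambda,c_v).$$

By (3),

$$F(\lambda,x)\ge\eta v\ \Longrightarrow\ x\notin K_v(\lambda).\tag{4}$$

Let $u,w\in\Gamma$ be incomparable. Then $|u\vee w|\ge\max\{|u|,|w|\}+1$, and so $c_{u\vee w}+\varepsilon\mathbf 1\le c_u\vee c_w$. By Definition 2.1, every segment with endpoints in $E(\lambda,c_{u\vee w})$ therefore lies in

$$E(\lambda,c_u\vee c_w)=E(\lambda,c_u)\cup E(\lambda,c_w).$$

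Proposition 2.4 gives

$$K_{u\vee w}(\lambda)\subset K_u(\lambda)\cup K_w(\lambda).\tag{5}$$

*Step 2. Separating functions.* We construct continuous real functions $h_v$ on $\Lambda\times D$, convex in $x$, such that:

(a) $h_v(\lambda,x)<0$ if $x\in E(\lambda,c_v)$;

(b) $h_v(\lambda,x)>0$ if $F(\lambda,x)\ge\eta v$;

(c) $\max\{h_{u\vee w},-h_u,-h_w\}>0$ everywhere, if $u,w$ are incomparable.

By compactness and convexity, (a) implies $h_v(\lambda,\cdot)<0$ on $K_v(\lambda)$.

We proceed by induction on $|v|$. Let $Z_v\subset\Lambda\times D$ be the union of $\{F\ge\eta v\}$ and of the sets $\{h_u\ge0,\ h_w\ge0\}$ over all incomparable pairs with $u\vee w=v$. This set is compact. By (4) and (5), each section $Z_v(\lambda)$ is disjoint from $K_v(\lambda)$.

Fix $\lambda_0$. By separation and compactness, some maximum $q$ of finitely many continuous affine functions is negative on $K_v(\lambda_0)$ and positive on $Z_v(\lambda_0)$. If either set is empty, a constant will do. The sets $Z_v$ and $\{(\lambda,x):x\in E(\lambda,c_v)\}$ are compact. Hence, for $\lambda$ near $\lambda_0$, the function $q$ is still negative on $E(\lambda,c_v)$ and positive on $Z_v(\lambda)$. Combine finitely many such functions by a partition of unity on $\Lambda$. The result $h_v$ satisfies (a) and is positive on $Z_v$, which completes the induction.

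Only finitely many linear functionals have been used. Take them as the coordinates of $\pi$. Conditions (a)–(c) are finitely many strict inequalities on compact sets. They survive when we add $\mu|\pi x|^2$ to every $h_v$, with $\mu>0$ small.

From now on we regard the modified $h_v$ as functions on $\Lambda\times\pi(D)$. Each $h_v(\lambda,\cdot)-\mu|\cdot|^2$ is convex, and the functions $h_v(\lambda,\cdot)$ have a common Lipschitz constant $L>0$. Choose $\rho>0$ such that (b) and (c) hold with "$>\rho$" in place of "$>0$".

*Step 3. The new mapping.* Take an integer $N\ge2\Omega/\varepsilon'$, and put

$$r_0=\rho,\qquad r_{a+1}=\min\Big\{\frac{r_a}2,\ \frac{\mu r_a^2}{4L^2}\Big\},\quad 0\le a<N.$$

Let $\psi:R\to[0,1]$ be continuous and nondecreasing, with $\psi(r_a)=1-a/N$ for $0\le a\le N$. In particular, $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[\rho,\infty)$. Define

$$H_{ij}=\max\{h_v:v\in\Gamma,\ v_i\ge j\}\quad(1\le j\le p_i),\qquad \tilde f_i=\eta\sum_{j=1}^{p_i}\psi\circ H_{ij}.$$

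Fix $(\lambda,x)$. Applying (b) to the vector with coordinates $\lfloor f_i(\lambda,x)/\eta\rfloor$, we get $\psi(H_{ij})=1$ at $(\lambda,\pi x)$ whenever $j\le f_i(\lambda,x)/\eta$.

Conversely, suppose that $\psi(H_{ij})>0$ there. Then $h_v>0$ for some $v$ with $v_i\ge j$, and (a) gives

$$f_i(\lambda,x)>(c_v)_i\ge\eta j-\eta-\kappa-\theta .$$

Consequently,

$$f_i(\lambda,x)-\eta\le\tilde f_i(\lambda,\pi x)\le f_i(\lambda,x)+\eta+\kappa+\theta .$$

So $f_i'=\tilde f_i-(\kappa+\theta)/2$ satisfies the required estimate, and $\operatorname{osc}F'\le\eta\sum_ip_i\le\Omega$.

*Step 4. The new error.* Fix $\lambda$ and omit it from the notation. Let $z\in[x,y]\subset\pi(D)$. We claim that one endpoint $x^*\in\{x,y\}$ satisfies

$$\psi(H_{ij}(z))\le\psi(H_{ij}(x^*))+2/N\quad\text{for all }i,j.\tag{6}$$

Suppose not. An open interval of length greater than $2/N$ contains two consecutive multiples of $1/N$. Hence there are indices such that

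$$H_{ij}(x)<r_{a+1},\quad H_{ij}(z)>r_a,\qquad H_{i'j'}(y)<r_{b+1},\quad H_{i'j'}(z)>r_b .$$

By symmetry, assume $a\le b$. Choose $u,w\in\Gamma$ with

$$u_i\ge j,\quad h_u(z)>r_a,\qquad w_{i'}\ge j',\quad h_w(z)>r_b,$$

and put $v=u\vee w$. If $u,w$ are comparable, then $v$ is one of them. Otherwise $h_v(z)>\rho$ by (c). In both cases $h_v(z)>r_b$.

On the other hand, $h_v\le\min\{H_{ij},H_{i'j'}\}$. Thus $h_v(y)<h_v(z)$ and $h_v(x)<r_{a+1}$. By the first inequality and convexity, the derivative of $h_v$ at $z$ in the direction $x-z$ is nonnegative. Strong convexity now gives

$$r_{a+1}>h_v(x)\ge h_v(z)+\mu|x-z|^2>\mu|x-z|^2 .$$

But $L|x-z|\ge H_{ij}(z)-H_{ij}(x)>r_a/2$. This contradicts the choice of $r_{a+1}$ and proves (6).

Summing (6) over $j$, we obtain $f_i'(z)\le f_i'(x^*)+2\eta p_i/N\le f_i'(x^*)+\varepsilon'$ for every $i$. ∎

The next three propositions supply the lower bounds. The first explains the square root: where two sublevel sets cross, one of their boundaries must move by a fixed factor, and these movements add up.

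**Proposition 3.2.** *Let $\sigma>0$, $\tau\ge0$, and let $\preceq$ be a reflexive and transitive relation on $Q=[1,2^\sigma]^2$ such that:*

1) *$z\in[x,y]$ implies $z\preceq x$ or $z\preceq y$;*

2) *$x\preceq y$ implies $x_i\ge2^{-\tau}y_i$, $i=1,2$.*

*Then $\tau\ge\sqrt{\sigma/8}-1$.*

*Proof.* Put $J=\lfloor\sigma/(\tau+1)\rfloor$, and let $a,b$ range over the numbers $2^{(\tau+1)j}$, $1\le j\le J$. Let $A_a$ be the closure of

$$\{x\in Q:x\preceq y\text{ for some }y\in Q\text{ with }y_1\ge a\}.$$

Define $B_b$ in the same way with $y_2\ge b$. By 1), every downward closed set is convex. So $A_a$, $B_b$ and $A_a\cup B_b$ are convex. By 2),

$$Q\cap\{x_1\ge a\}\subset A_a\subset\{x_1\ge2^{-\tau}a\},\qquad Q\cap\{x_2\ge b\}\subset B_b\subset\{x_2\ge2^{-\tau}b\}.$$

For $s\in[1,2^\sigma]$ put

$$\alpha_a(s)=\min\{r:(r,s)\in A_a\},\qquad\beta_b(s)=\min\{r:(s,r)\in B_b\}.$$

These functions are convex, so they are first nonincreasing and then nondecreasing. Their values lie in $[2^{-\tau}a,a]$ and $[2^{-\tau}b,b]$, respectively. Hence each of the $2J$ functions $\log_2\alpha_a$, $\log_2\beta_b$ has total variation at most $2\tau$.

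Fix $a,b$ and let $\ell_t(x)=(1-t)x_1+tx_2$. We have $\min_{A_a}\ell_0\ge2>1=\min_{B_b}\ell_0$, and the roles are reversed for $\ell_1$. So the two minima agree for some $t\in(0,1)$. The minimizers of $\ell_t$ on $A_a\cup B_b$ form a convex set that meets both closed sets. By connectedness, it contains a point $p\in A_a\cap B_b$. Comparing $p$ with $(a,1)$ and $(1,b)$, we find

$$2^{-\tau}a\le p_1\le a,\qquad2^{-\tau}b\le p_2\le b .$$

Suppose that $tp_2\ge(1-t)p_1$. For $(r,p_2/2)\in A_a$, the inequality $\ell_t(r,p_2/2)\ge\ell_t(p)$ gives $r\ge\frac32p_1$. Thus $\alpha_a(p_2/2)\ge\frac32\alpha_a(p_2)$, and $\log_2\alpha_a$ varies by more than $\frac12$ on $[2^{-\tau-1}b,b]$. If instead $tp_2<(1-t)p_1$, the same argument shows that $\log_2\beta_b$ varies by more than $\frac12$ on $[2^{-\tau-1}a,a]$.

The intervals belonging to different $b$, or to different $a$, have disjoint interiors. Summing over all pairs gives $J^2/2\le4J\tau$, so $J\le8\tau$. Therefore $\sigma<(J+1)(\tau+1)\le8(\tau+1)^2$. ∎

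**Proposition 3.3.** *Let $N,q$ be positive integers and $\eta,\varepsilon>0$. There are a square $Q\subset R^2$ and a continuous $\varepsilon$-properly quasiconvex vector function*

$$f=(f_{ij})_{i\le2,\ j\le N}:Q\to[0,q\eta]^{2N},$$

*with $|f_{ij}-f_{ij'}|\le\eta$ for all $i,j,j'$, such that every properly quasiconvex $g:Q\to R^{2N}$, continuous or not, satisfies*

$$\|f-g\|\ge\min\Big\{\frac\eta2,\ \frac14\Big(\sqrt{Nq\eta\varepsilon/8}-\varepsilon\Big)\Big\}.$$

*Proof.* Put $\sigma=Nq\eta/\varepsilon$, $Q=[1,2^\sigma]^2$ and $t_i(x)=\varepsilon(\sigma-\log_2x_i)$. Divide $[0,Nq\eta]$ into blocks of length $\eta$, labelled cyclically by $1,\dots,N$. Let $f_{ij}(x)$ be the length of the part of $[0,t_i(x)]$ with label $j$. The stated bounds on the $f_{ij}$ are clear.

If $z\in[x,y]$, then $z\ge x/2$ or $z\ge y/2$. Each $f_{ij}$ is a nondecreasing $1$-Lipschitz function of $t_i$, so $f$ is $\varepsilon$-properly quasiconvex.

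Suppose that $\delta=\|f-g\|<\eta/2$, and let $x\preceq y$ mean $g(x)\le g(y)$. Then $x\preceq y$ implies $f_{ij}(x)-f_{ij}(y)\le2\delta<\eta$ for all $i,j$. If $t_i(x)>t_i(y)$, the interval $[t_i(y),t_i(x)]$ thus contains no whole block. It consists of at most two parts of blocks, each of length at most $2\delta$. Hence $t_i(x)-t_i(y)\le4\delta$. Proposition 3.2 applies with $\tau=4\delta/\varepsilon$ and gives the assertion. ∎

**Proposition 3.4.** *On the $n$-dimensional simplex $\Delta$, $n\ge1$, there is a continuous $1$-properly quasiconvex function $\varphi:\Delta\to[0,k_n]$ that vanishes at the vertices and equals $k_n$ near the barycenter. For $s>0$, every quasiconvex $g:\Delta\to R$ satisfies $\|s\varphi-g\|\ge sk_n/2$.*

*Proof.* Write $k=k_n$ and $\rho=1/(2k(n+1))$. Let $x_{(j)}$ be the $j$-th largest barycentric coordinate of $x$, with $x_{(j)}=0$ for $j>n+1$. Put

$$\varphi(x)=\min_{l=0,\dots,k}\ \max\{l,\ x_{(2^l+1)}/\rho\}.$$

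This function is continuous and vanishes at the vertices. Since $2^{k-1}<n+1\le2^k$, it is at most $k$, and it equals $k$ where all coordinates are at least $k\rho$.

Let $z\in[x,y]$ and $t=\max\{\varphi(x),\varphi(y)\}$. If $t=k$, then $\varphi(z)\le t$. Otherwise put $l=\lfloor t\rfloor<k$. Each of $x,y$ has at most $2^l$ coordinates greater than $\rho t$, so $z$ has at most $2^{l+1}$. Hence $\varphi(z)\le l+1\le t+1$.

The last assertion holds because the value of $g$ at the barycenter is at most its largest value at a vertex. ∎

**Theorem 3.5.** *Let $D$ be compact, and let $F:\Lambda\times D\to R^m$ be a continuous $\varepsilon$-properly quasiconvex vector function. Assume one of the following conditions:*

1) *$\dim D\le n$, and $k=k_n$;*

2) *$D$ has arbitrary dimension, each $f_i(\lambda,\cdot)$ is quasiconvex, and $k=\lceil\log_2m\rceil$.*

*Then for every $\theta>0$ there is a continuous properly quasiconvex vector function $G:\Lambda\times D\to R^m$ with*

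$$\|F-G\|\le\tfrac12k\varepsilon+\sqrt{\varepsilon\operatorname{osc}F}+\theta .$$

*Proof.* We may assume that $\varepsilon$ and $\Omega=\operatorname{osc}F$ are positive.

In case 1), $\operatorname{co}E(\lambda,c)$ is compact, and each of its points is a convex combination of at most $n+1$ points of $E(\lambda,c)$. In case 2), $E(\lambda,c)$ is a union of $m$ compact convex sets, so the same is true with $m$ points. By Proposition 2.3, condition (3) holds with $\kappa=k\varepsilon$.

Consider case 1). Put $\varepsilon_0=\varepsilon$ and choose $\varepsilon_j>0$ with

$$\sum_{j\ge1}\big(\tfrac12k\varepsilon_j+\sqrt{\varepsilon_j\Omega}\big)\le\theta/2 .$$

Starting from $F^0=F$, apply Proposition 3.1 repeatedly, composing with $\pi$ each time. We obtain continuous $\varepsilon_j$-properly quasiconvex functions $F^j$ on $\Lambda\times D$ with $\operatorname{osc}F^j\le\Omega$ and

$$\|F^{j+1}-F^j\|\le\tfrac12k\varepsilon_j+\sqrt{\varepsilon_j\Omega}+2^{-j-2}\theta .$$

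They converge uniformly to a continuous $G$ that satisfies the required estimate. For every $j$, the function $G$ is $(\varepsilon_j+2\|G-F^j\|)$-properly quasiconvex. Given $z\in[x,y]$, one endpoint serves for infinitely many $j$. So $G$ is properly quasiconvex.

In case 2), apply Proposition 3.1 once, with $\theta/2$. The set $\pi(D)$ has finite dimension and does not depend on $\varepsilon'$. For small $\varepsilon'$, case 1) gives a continuous properly quasiconvex $G'$ on $\Lambda\times\pi(D)$ with $\|F'-G'\|\le\theta/2$. Take $G(\lambda,x)=G'(\lambda,\pi x)$. ∎

**Theorem 3.6.** *Let $(C,e)$ be a regular pair in $R^m$, $m\ge2$, let $D$ be compact with $\dim D\le n$, and let $\varepsilon>0$. Let $F:\Lambda\times D\to2^B$ be continuous and $\varepsilon$-properly quasiconvex. Then there is a continuous properly quasiconvex $G:\Lambda\times D\to2^{R^m}$, whose values are finite sets, such that*

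$$d(F(\lambda,x),G(\lambda,x))\le\tfrac12k_n\varepsilon+8\varepsilon^{1/(m+1)}\quad\text{for all }\lambda,x.$$

*Proof.* Put $\eta=3\varepsilon^{1/(m+1)}$. If $\eta\ge1$, take $G=\{0\}$. Otherwise use the volume bound for nets in the quotient of $R^m$ by the line $Re$. It gives points $v_1,\dots,v_N$, with $N\le(3/\eta)^{m-1}$, such that every point of $B$ is within $\eta$ of some line $v_j+Re$.

For nonempty compact $A\subset B$, put $\hat A=\{v_j+\xi_{v_j}(A)e:j\le N\}$. We claim that $d(A,\hat A)\le2\eta$. In the upper case, $\hat A\subset A+C$. Given $a\in A$, choose $j,t$ with $\|a-v_j-te\|_e\le\eta$. Then $\xi_{v_j}(A)\le t+\eta$, and

$$a+2\eta e\in v_j+(t+\eta)e+C\subset\hat A+C .$$

In the lower case, similarly, $\hat A\subset A-C$, $\xi_{v_j}(A)\ge t-\eta$ and $a-2\eta e\in\hat A-C$. This proves the claim.

By (2), the vector function $f=(\xi_{v_j}\circ F)_{j\le N}$ is continuous and $\varepsilon$-properly quasiconvex, with $\operatorname{osc}f\le2N$. Moreover, $\sqrt{2N\varepsilon}\le\sqrt2\,\varepsilon^{1/(m+1)}$. Theorem 3.5 gives a continuous properly quasiconvex $g$ with

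$$\|f-g\|\le\tfrac12k_n\varepsilon+2\varepsilon^{1/(m+1)} .$$

Put $G=\{v_j+g_je:j\le N\}$. This mapping is continuous. It is properly quasiconvex, because $g(\lambda,z)\le g(\lambda,x)$ implies $G(\lambda,z)\le G(\lambda,x)$. Finally, $d(F,G)\le2\eta+\|f-g\|$ at every point. ∎

We now define the worst distances in (P1). In both definitions, $D$ ranges over the nonempty compact convex subsets of $R^n$.

- $M(n,m,\varepsilon)$ is the supremum of $\inf_G\|F-G\|$ over continuous $\varepsilon$-properly quasiconvex $F:D\to[0,1]^m$. Here $G$ ranges over continuous properly quasiconvex vector functions.
- For a regular pair, $M_{C,e}(n,\varepsilon)$ is the supremum of $\inf_G\sup_xd(F(x),G(x))$ over continuous $\varepsilon$-properly quasiconvex $F:D\to2^B$. Here $G$ ranges over continuous properly quasiconvex multivalued mappings.

**Theorem 3.7.** *Let $n,m\ge2$ and $\varepsilon>0$.*

1) *With $\Phi=\min\{\frac12,\ \frac12k_n\varepsilon+\sqrt{m\varepsilon}\}$, we have*

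$$\Phi/26\le M(n,m,\varepsilon)\le\Phi .$$

2) *For every regular pair $(C,e)$ in $R^m$ there is $c>0$, independent of $n$ and $\varepsilon$, such that, with $\Psi=\min\{1,\ k_n\varepsilon+\varepsilon^{1/(m+1)}\}$,*

$$c\Psi\le M_{C,e}(n,\varepsilon)\le8\Psi .$$

*The lower bounds remain true if discontinuous $G$ are admitted.*

*Proof.* The upper bounds follow from Theorems 3.5 and 3.6 and from comparison with the constant mappings $\frac12\mathbf 1$ and $\{0\}$. The arguments below do not use the continuity of $G$.

Put $s=\min\{\varepsilon,1/k_n\}$. Apply Proposition 3.4 to $F=s\varphi\mathbf 1$ and one coordinate of $G$, respectively to $F=\{s\varphi e\}$ and $\xi_0\circ G$. This gives

$$M,\ M_{C,e}\ \ge\ \tfrac12\min\{1,k_n\varepsilon\}.\tag{7}$$

1) We may assume $M<\frac12$. Then (7) yields $M\ge\frac12k_n\varepsilon\ge\varepsilon$. Use Proposition 3.3 with $\eta=q=1$ and $N=\lfloor m/2\rfloor\ge m/3$, adding a zero coordinate if $m$ is odd. We obtain

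$$5M\ge4M+\varepsilon\ge\sqrt{m\varepsilon/24}.$$

Hence $\sqrt{m\varepsilon}\le25M$, and $\Phi\le26M$.

2) Since $C$ is pointed and closed, some hyperplane $H$ through the origin meets $C$ only at $0$. By compactness of $C\cap(H+e)$, there is $\gamma>0$ such that

$$w\in H,\quad w+te\in C\quad\Longrightarrow\quad t\ge\gamma\|w\|_e .\tag{8}$$

Fix two disjoint closed balls $H_1,H_2$ of $H$, of positive radius, inside $\frac12B$. Choose $0<h\le\frac12$ such that their distance is at least $h/\gamma$.

Let $\varepsilon$ be small, and put $\eta=\varepsilon^{1/(m+1)}$ and $q=\lfloor h/\eta\rfloor$. Then $h/2\le q\eta\le h$. Each $H_i$ contains points $v_{i1},\dots,v_{iN}$ at mutual distances at least $\eta/\gamma$, where $N\ge c_1\eta^{1-m}$ and $c_1>0$ does not depend on $\varepsilon$. With $f$ from Proposition 3.3, define

$$F(x)=\{v_{ij}+f_{ij}(x)e:\ i\le2,\ j\le N\}\subset B .$$

This mapping is continuous and $\varepsilon$-properly quasiconvex. For any two pairs of indices,

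$$|f_{ij}-f_{i'j'}|\le\gamma\|v_{ij}-v_{i'j'}\|_e .$$

Together with (8), this shows that $\xi_{v_{ij}}\circ F=f_{ij}$ in both the upper and the lower case.

If $G$ is properly quasiconvex, then so is the vector function $(\xi_{v_{ij}}\circ G)$. Since $Nq\eta\varepsilon\ge c_1h\eta^2/2$, Proposition 3.3 and (2) give

$$\sup_xd(F(x),G(x))\ge\min\Big\{\frac\eta2,\ \frac{\sqrt{c_1h}}{16}\,\eta-\frac{\eta^{m+1}}4\Big\}.$$

Thus $M_{C,e}\ge c_2\varepsilon^{1/(m+1)}$ for $\varepsilon\le\varepsilon_0$, where $c_2,\varepsilon_0>0$ depend only on $(C,e)$. For these $\varepsilon$ we combine this bound with (7). For $\varepsilon>\varepsilon_0$, inequality (7) alone suffices. ∎

The solutions behave better than the data. Their error is linear in $\varepsilon$ and does not depend on the number of criteria.

**Theorem 3.8.** *Let $D,K$ be nonempty compact convex sets of finite dimensions $n_1,n_2$. Let $C_i$ be closed convex cones in Hausdorff locally convex spaces $Y_i$, and let $e_i\in C_i$. Assume that:*

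1) *$S$ and $T$ are continuous with nonempty closed convex values;*

2) *$F_i$ is continuous with nonempty compact values and is $\varepsilon_i$-properly quasiconvex in its last variable, $i=1,2$.*

*Then System $(k_{n_1}\varepsilon_1,k_{n_2}\varepsilon_2)$ has a solution. For no $n_i\ge1$ can $k_{n_i}$ be replaced by a smaller constant.*

*Proof.* Put $t_i=k_{n_i}\varepsilon_i$ and

$$P_1(x,y)=\{x'\in D:F_1(y,x,x)\not\le F_1(y,x,x')+t_1e_1\},$$
$$P_2(x,y)=\{y'\in K:F_2(x,y,y)\not\le F_2(x,y,y')+t_2e_2\}.$$

We check that $P_1$ has open graph. In the upper case, suppose that

$$F_1(y,x,x')+t_1e_1\subset F_1(y,x,x)+C_1$$

along a convergent net. By continuity, the inclusion holds at the limit after any neighborhood of the origin is added on the right. The right-hand side is closed, being the sum of a compact set and a closed set. So the inclusion itself holds at the limit. The lower case and $P_2$ are treated in the same way.

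Carathéodory's theorem and Proposition 2.3 show that $x\notin\operatorname{co}P_1(x,y)$ and $y\notin\operatorname{co}P_2(x,y)$. Theorem 2.5 now provides a solution.

For sharpness, take $D=\Delta$ and $\varphi$ from Proposition 3.4. Let $b$ be the barycenter, and choose $r>0$ such that $\varphi(x)=k_n$ for $|x-b|<r$. Let $Y_1=R$, $C_1=R_+$, $e_1=1$, let $T$ and $F_2$ be constant, and put

$$F_1(y,x,x')=\{\varepsilon_1\varphi(x')\},$$
$$S(x,y)=\big\{x'\in\Delta:\langle x-b,x'-b\rangle\le\max\{0,r-|x-b|\}\big\}.$$

The defining inequality holds strictly at $b-s(x-b)$ for small $s>0$. Hence $S$ is lower semicontinuous. It has closed graph, so it is continuous.

Every value of $S$ contains a vertex, since the left-hand side has mean zero over the vertices. Also, $x\in S(x,y)$ forces $|x-b|<r$. A solution of System $(t_1,t_2)$ therefore requires $t_1\ge k_n\varepsilon_1$. The second constant is treated symmetrically. ∎

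We finish with two consequences. The first says that, in finite dimensions, every nearly admissible system is close to one covered by the theorems of [1].

**Corollary 3.9.** *In Theorem 3.8, suppose that $\varepsilon_i>0$, that $(C_i,e_i)$ is a regular pair in $R^{m_i}$ with $m_i\ge2$, and that the values of $F_i$ lie in the unit ball. Then there are continuous mappings $G_i$, properly quasiconvex in the last variable, such that everywhere*

$$d(F_i,G_i)\le\tfrac12k_{n_i}\varepsilon_i+8\varepsilon_i^{1/(m_i+1)} .$$

*With $G_i$ in place of $F_i$, System $(0,0)$ has a solution for all $S,T$ satisfying condition 1) of Theorem 3.8.*

*Proof.* Apply Theorem 3.6 with $\Lambda=K\times D$, respectively $\Lambda=D\times K$. Then apply Theorem 3.8 with zero errors. ∎

The second shows that boundedness and the dependence on $m$ cannot be dropped from the results on (P1), and that the correction cannot be made Lipschitz.

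**Corollary 3.10.**

1) *On $(0,\infty)^2$, the $1$-properly quasiconvex vector function $(-\log_2x_1,-\log_2x_2)$ is at infinite uniform distance from every properly quasiconvex vector function.*

2) *For every $\varepsilon>0$, we have $M(2,m,\varepsilon)=\frac12$ for all sufficiently large $m$.*

3) *For $\varepsilon>0$, let $F(x)=(1-\varepsilon\log_2x_1,\ 1-\varepsilon\log_2x_2)$ on $[1,2^{1/\varepsilon}]^2$. Its distance from the class of continuous properly quasiconvex vector functions is at most $\varepsilon+\sqrt{2\varepsilon}$. Its distance from every Lipschitz member of this class is at least $\frac12$.*

*Proof.* 1) Suppose that $g$ is properly quasiconvex and at finite distance $\delta$. Then the relation $g(x)\le g(y)$ satisfies the assumptions of Proposition 3.2 with $\tau=2\delta$ for every $\sigma$, which is impossible.

2) Use Proposition 3.3 with $\eta=q=1$ and $\sqrt{N\varepsilon/8}\ge2+\varepsilon$.

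3) The first bound follows from Theorem 3.5. Let $G$ be Lipschitz and properly quasiconvex. Suppose that its derivative exists and is invertible at an interior point $z$. Then some direction $w$ is mapped to $(1,-1)$, and (1) fails for $z\in[z-sw,z+sw]$ with small $s>0$. So the Jacobian of $G$ vanishes almost everywhere. By the area formula, the range of $G$ has measure zero.

Now suppose that $\delta=\|F-G\|<\frac12$. The function $F$ is a homeomorphism onto $[0,1]^2$. For $a\in(\delta,1-\delta)^2$, the mapping $u\mapsto a+u-G(F^{-1}(u))$ sends $[0,1]^2$ into itself. Brouwer's theorem shows that $a$ is a value of $G$. Thus the range of $G$ contains an open square, a contradiction. ∎

*Remark.* For a simplicial cone, a linear change of coordinates in Theorem 3.5 shows that singlevalued mappings have singlevalued corrections. For other regular pairs, Theorem 3.6 corrects a singlevalued mapping by a multivalued one, which suffices for the systems considered here. We do not know whether a singlevalued correction, with error tending to zero with $\varepsilon$, always exists for those cones.
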